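# Root-N estimation of generic narrowing ReLU hierarchies with an unknown latent distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep nonlinearly parameterised PCA passes a latent variable through layers, each of which applies an affine map, a nonlinearity and Gaussian noise. Tsuchida and Ong fit this model with a deep equilibrium network that targets a joint MAP estimate. We ask whether the weights can be recovered when the widths are fixed and the distribution of the top latent is unknown.

For ReLU layers we construct polynomials of the observation whose mean is zero for every value of the latent. They give a $\sqrt N$-consistent, asymptotically normal estimator of every layer, at any depth and with unknown noise levels. This holds for almost all weights satisfying a condition on activation patterns, which requires the width to drop by at least two per layer. The latent distribution must have finite moments and put some density on those patterns. Joint MAP estimation with Gaussian priors is inconsistent as soon as there is a hidden layer.

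For smooth saturating nonlinearities, no estimator of the top layer attains the rate $\sqrt N$ locally uniformly. We prove this for the sigmoid and $\tanh$ at almost all weights, and for the softplus and the Gaussian-smoothed ReLU at almost all weights whose rows lie in a half-space.

## 1 Introduction

A latent variable model can be fitted by integrating the latents out, which requires their distribution. It can also be fitted by optimising over latents and parameters together, which is the usual choice in dimensionality reduction.

Tsuchida and Ong (2023) showed that the second approach leads to a deep equilibrium model (DEQ; Bai et al., 2019). Their architecture is called Principal Equilibrium Dimensions (PED). Its activations and dropout masks come from a likelihood, and in its deep version the neurons are nodes of a graphical model. The latents in their experiments form two discs and a diamond, so they are far from the Gaussian prior used for fitting.

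To read a trained network as a model of the data, we need its weights to approach the true ones. There are three obstacles. Joint estimation adds new unknowns with every sample (Neyman and Scott, 1948). Recovering a general manifold through Gaussian noise is possible only at logarithmic rates (Genovese et al., 2012). Finally, each hidden layer has noise of its own and therefore has full support, so the deeper weights do not affect the surface on which the noiseless output lies.

**Contributions.** We keep the architecture fixed and let the sample size $N$ grow.

- For ReLU hierarchies satisfying Assumption 1, we estimate all layers at rate $\sqrt N$, at almost all weights, without knowing the latent distribution or the noise levels (Theorem 1). Hidden neurons are recovered individually, up to relabelling and scale.
- We show that the joint MAP estimate of a ReLU hierarchy with a hidden layer diverges under Gaussian priors (Proposition 2).
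- For smooth saturating nonlinearities, we show that the top layer cannot be estimated at rate $\sqrt N$ locally uniformly. This holds at almost all weights, subject to a half-space condition when saturation is one-sided (Theorem 2).
- We show that sufficiently expansive ReLU layers in general position have polynomial left inverses. Given the weights, the top latent then has an exactly unbiased estimator (Theorem 3).

## 2 Background and notation

**The model.** Fix widths $d_0>d_1>\dots>d_L$ and a nonlinearity $R$, applied elementwise. Draw $Z^{(L)}$ from an unknown distribution $H$ on $\mathbb R^{d_L}$. For $j=L,\dots,1$, set
$$
X^{(j-1)}=R\big(W^{(j)}Z^{(j)}+B^{(j)}\big),\qquad Z^{(j-1)}=X^{(j-1)}+\xi^{(j-1)},\tag{1}
$$
with independent noises $\xi^{(j)}\sim\mathcal N(0,\Sigma_j)$ and $\Sigma_j\succ0$. We observe $N$ independent copies of $Y=Z^{(0)}$. Up to scaling, (1) is the deep PED model with a general top distribution. We always define $\mathbb E[\psi(Y)\mid Z^{(j)}=z]$ by running the lower layers from $z$, and similarly for $X^{(j)}$.

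**Symmetries.** Let $R=\mathrm{ReLU}$. We allow an arbitrary unknown output covariance $\Sigma=\Sigma_0$ and unknown diagonal hidden covariances. Three normalisations remove the symmetries of the model.

- Rescaling hidden units, we take $\Sigma_j=I$ for $1\le j<L$.
- Relabelling hidden units, we take the first row of $W^{(j)}$ to be strictly increasing for $j<L$.
- Changing the coordinates of $Z^{(L)}$ affinely, we take the first $d_L$ rows of $(W^{(L)},B^{(L)})$ to be $(I,0)$.

We also require *general position*: any $d_j$ rows of $W^{(j)}$ are linearly independent. These conventions exclude only a null set of weights. The free entries of $\theta=(\Sigma,(W^{(j)},B^{(j)})_j)$ range over an open set $\mathbb W$.

**Activation patterns.** When layer $j$ is fixed we drop its index and write $l=d_j$, $d=d_{j-1}$, $\eta(z)=Wz+B$ and $x(z)=\mathrm{ReLU}(\eta(z))$. The rows of $W$ are $w_i$. A *pattern* is a set $c\subseteq\{1,\dots,d\}$ of active units. Its diagonal indicator matrix $D_c$ is a value of the PED dropout mask. Its *cell* and its *flat* are
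$$
O_c=\{z:\eta_i(z)>0\text{ for }i\in c,\ \eta_i(z)<0\text{ for }i\notin c\},\qquad F_c=D_c\,\eta(\mathbb R^l).
$$
A pattern is *visited* if $|c|\ge l$ and the law of $Z^{(j)}$ dominates a positive multiple of Lebesgue measure on some ball in $O_c$. For $j<L$, this just means that $|c|\geq l$ and $O_c$ is nonempty.

**Local perturbations.** A *local perturbation* of $(\theta,H)$ is a sequence
$$
\theta_N=\theta+\dot\theta/\sqrt N,\qquad dH_N=(1+g/\sqrt N)\,dH,
$$
where $g$ is bounded and $\int g\,dH=0$. The constant sequence is included. Stating rates along such sequences rules out estimators that are tailored to one model.

## 3 Derivation of the estimator

### 3.1 Moment equations for rectified layers

**Setup.** We look for polynomials $\psi$ with $\mathbb E[\psi(Y)\mid Z^{(L)}]=0$. The starting point is that polynomials in the output of a layer can single out one cell. For $|c|\ge l$, let $v_c(x)=W_c^+(x_c-B_c)$, where the subscript selects rows and $+$ denotes the pseudoinverse. Define
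$$
\chi_c(x)=\prod_{i\in c}x_i\prod_{i\notin c}\big(x_i-\eta_i(v_c(x))\big).
$$
If $x_i(z)>0$ for all $i\in c$, then $v_c(x(z))=z$, and the factor with index $i\notin c$ equals $\mathrm{ReLU}(-\eta_i(z))$. Otherwise the first product vanishes. Hence
$$
\chi_c(x(z))=\mathbf 1_{O_c}(z)\prod_{i=1}^d|\eta_i(z)|,\qquad v_c(x(z))=z\ \text{ on }O_c.\tag{2}
$$

High powers of (2) vanish to high order on the boundary of the cell. We can therefore integrate by parts against the noise of the next layer without producing boundary terms.

For a scalar example, let $Z=X+\xi$ and $Y=\mathrm{ReLU}(Z)+\xi'$, with standard Gaussian noises. Then
$$
\mathbb E[Y^3-5Y\mid X]=\mathbb E[\mathrm{ReLU}(Z)^3-2\,\mathrm{ReLU}(Z)\mid X]=X\cdot\mathbb E[\mathrm{ReLU}(Z)^2\mid X].
$$
So a polynomial of $Y$ measures the hidden $X$ up to a positive weight. A positive weight does not affect whether a quantity is zero, and this is enough to test polynomial identities in hidden layers.

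**Results.** We need enough patterns to be visited.

**Assumption 1.** In every layer:

(a) the vectors in $\ker W^\top$ whose support is contained in a visited pattern span $\ker W^\top$;

(b) for any distinct units $i$ and $m$, there is a pattern $c$ containing neither such that $c$ and $c\cup\{m\}$ are both visited.

Part (b) forces $d\ge l+2$. For large random layers, little more is needed.

**Proposition 1.** *Suppose that $2\le l\le d-2$, that $W$ has independent standard Gaussian entries, and that the input of the layer has a positive continuous density. With probability at least $1-Ce^{-d/C}$, where $C$ is absolute, the layer satisfies Assumption 1 for every $B$.*

**Theorem 1.** *Fix the widths and let $R=\mathrm{ReLU}$. There are an estimator $\hat\theta$ and a Lebesgue-null set $\mathbb W_0\subset\mathbb W$ with the following property. Suppose that $\theta\in\mathbb W\setminus\mathbb W_0$, that $H$ has finite moments of all orders, and that $(\theta,H)$ satisfies Assumption 1. Then along every local perturbation,*
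$$
\sqrt N\,(\hat\theta-\theta_N)
$$
*converges in law to a centred Gaussian distribution, which does not depend on the perturbation.*

The proofs are in Appendices B and C. The estimator runs Gauss–Newton iterations on finitely many polynomial moment equations, starting from a consistent pilot estimate. The pilot may converge arbitrarily slowly.

**Comparison with joint MAP.** With Gaussian priors on the parameters, the deep PED objective has the form
$$
\sum_{s=1}^N\Big[\sum_{j=1}^L\lambda_{j-1}\big|Z_s^{(j-1)}-\mathrm{ReLU}(W^{(j)}Z_s^{(j)}+B^{(j)})\big|^2+\lambda_L|Z_s^{(L)}|^2\Big]+\sum_{j=1}^L\gamma_j\big(\|W^{(j)}\|_F^2+|B^{(j)}|^2\big).\tag{3}
$$
Here $Z_s^{(0)}=Y_s$, the constants $\lambda_j,\gamma_j$ are fixed and positive, and one minimises over parameters and latents.

**Proposition 2.** *Let the data follow (1) with $R=\mathrm{ReLU}$, $L\ge2$, $\theta\in\mathbb W$, and $H$ of finite second moment. Almost surely, the global minimisers of (3) satisfy $\max_{j<L}\|\hat W^{(j)}\|_F\to\infty$.*

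The proof is in Appendix A.

### 3.2 Smooth saturating activations

Tsuchida and Ong also study $\mathrm{ReLU}_\tau$, the convolution of the ReLU with a Gaussian of standard deviation $\tau$. Smoothing makes their fixed point equation easier to analyse, but it can make the weights harder to estimate.

**Assumption 2.** $R$ is real analytic and Lipschitz. There are $\kappa,a_->0$ and $r_-\in\mathbb R$ such that $\log|R(-s)-r_-|\sim-a_-s^\kappa$ as $s\to\infty$. We call $R$ *two-sided* if also $\log|R(s)-r_+|\sim-a_+s^\kappa$ for some $a_+>0$ and $r_+\in\mathbb R$.

The sigmoid and $\tanh$ are two-sided. Assumption 2 also holds for the softplus, GELU, $\eta+\log\cosh\eta$, and $\mathrm{ReLU}_\tau$ with any $\tau>0$.

**Theorem 2.** *Let $R$ satisfy Assumption 2. Suppose that all noise covariances and lower layers are known, and let $\theta$ denote the normalised top layer $(W,B)$. Let $H$ have finite second moment and dominate a positive multiple of Lebesgue measure on some ball. The following holds for every $B$ and almost every $W$ whose rows lie in an open half-space through the origin. If $R$ is two-sided, it holds for every $B$ and almost every $W$.*

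*For every $\dot\theta$ and $\varepsilon>0$, there is a local perturbation in direction $\dot\theta$ whose $N$-sample law is eventually within $\varepsilon$ of that of $(\theta,H)$ in total variation. Consequently, for every estimator and every $K>0$,*
$$
\sup_{\text{local perturbations}}\ \limsup_{N\to\infty}\ \mathbb P\big(\sqrt N\,|\hat\theta-\theta_N|>K\big)\ge\tfrac12 .
$$

The proof is in Appendix D. The data never need to enter the region where $R$ saturates, because that region is reached by analytic continuation.

The two theorems can apply to the same weights. Take $L=1$, $d=l+2$, Gaussian $H$ and Gaussian $W$. The rows lie in a half-space with probability $1-(l+2)2^{-l-1}$ (Wendel, 1962). With probability tending to one as $l$ grows, the rate $\sqrt N$ is therefore attainable for the ReLU and unattainable, in the sense above, for every $\mathrm{ReLU}_\tau$.

### 3.3 Unbiased estimates of the latents

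A similar contrast appears when the weights are known and we estimate the latent.

**Theorem 3.** *Let $R=\mathrm{ReLU}$ and $\theta\in\mathbb W$. Suppose that in each layer no $l+1$ of the hyperplanes $\{\eta_i=0\}$ share a point, and that every input activates at least $2l$ units. Then each map $z\mapsto x(z)$ has a polynomial left inverse. For every polynomial $p$ there is a polynomial $\psi$ such that*
$$
\mathbb E[\psi(Y)\mid Z^{(L)}=z]=p(z)\quad\text{for all }z.
$$
*In the setting of Theorem 2, by contrast, no square-integrable $\psi$ satisfies $\mathbb E[\psi(Y)\mid Z^{(L)}]=Z^{(L)}$.*

The proof is in Appendix E.

### 3.4 Related work and other considerations

Models like (1) go back to nonlinear Gaussian belief networks (Frey and Hinton, 1999). Wu et al. (2019) learn one noiseless ReLU layer with a Gaussian latent. Kivva et al. (2022) prove identifiability for piecewise affine decoders with Gaussian mixture priors. For binary observations and an unknown latent distribution, Cui and Xu (2026) show that exact identifiability fails at almost every parameter, and they bound the ambiguity as the observed dimension grows.

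**Polynomial debiasing.** Removing Gaussian noise from a polynomial identity is classical in measurement error models (Stefanski, 1989; Kukush et al., 2004). González-Sanz et al. (2025) apply it to general algebraic sets, and Vidal et al. (2005) describe unions of subspaces by polynomials. These are the closest precedents, and they already supply moment equations for the output layer when its noise is known. They do not reach the deeper layers of (1), whose weights leave the support of $X^{(0)}$ unchanged. For those layers we combine (2) with the identity of Stein (1981). Weights that vanish on a boundary are used for a similar purpose in score matching (Hyvärinen, 2007).

**Incidental parameters.** Equations that hold for every value of a latent are the subject of functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). Chamberlain (2010) shows that the logistic link is the only one permitting $\sqrt N$ estimation in a two-period binary panel model. Theorem 2 follows the standard strategy of showing that the nuisance scores are dense, and its new ingredient is the saturation argument. Butucea and Taupin (2008) give upper bounds for nonlinear errors-in-variables regression that depend on the smoothness of the regression function. Our pilot uses a compactness argument in the tradition of Kiefer and Wolfowitz (1956).

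## 4 Illustration on a 2D latent space

Take $l=2$ and $d=5$. Before normalisation, let the rows of $W$ be the vertices of a regular pentagon centred at the origin. Let $B$ be arbitrary and let $H$ have a positive continuous density.

The line spanned by any row has two other rows on each side. Moving perpendicularly to $w_m$, on the side away from $w_i$, verifies Assumption 1(b). Part (a) follows from Appendix B. Both parts persist under small changes of $W$.

Three consecutive rows satisfy a relation $\nu_1w_1+\nu_2w_2+\nu_3w_3=0$. With $\beta=\nu_1B_1+\nu_2B_2+\nu_3B_3$, every noiseless output satisfies
$$
x_1x_2x_3\,(\nu_1x_1+\nu_2x_2+\nu_3x_3-\beta)=0.
$$
When $\Sigma=\sigma^2I$, the polynomial
$$
\nu_1(y_1^2-\sigma^2)y_2y_3+\nu_2y_1(y_2^2-\sigma^2)y_3+\nu_3y_1y_2(y_3^2-\sigma^2)-\beta y_1y_2y_3
$$
therefore has mean zero given any latent.

Now replace the ReLU by the sigmoid. For almost every nearby $W$, Appendix D shows that the only square-integrable function with this property is zero.

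## 5 Discussion and conclusion

Under Assumption 1, the neurons of a generic deep ReLU PED model can be recovered at the parametric rate without a correct prior. Whether this is possible depends on the nonlinearity, and it can fail for a smooth nonlinearity arbitrarily close to the ReLU.

The results are asymptotic. Our moment equations have degree up to $3\prod_{j<L}(d_j+1)$, and the pilot is an exhaustive search. We make no claim of efficiency, or of polynomial dependence on the widths. We also leave open hidden layers that do not narrow, non-Gaussian likelihoods, the exact rate in Theorem 2, and one-sided saturation without the half-space condition.

## References

Amari-style author–year citations refer to the following works.

- Bai, S., Kolter, J. Z. and Koltun, V. (2019). Deep equilibrium models. *NeurIPS*.
- Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.
- Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* 44.
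- Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.
- Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.
- Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
- Frey, B. and Hinton, G. (1999). Variational learning in nonlinear Gaussian belief networks. *Neural Computation* 11.
- Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40.
- González-Sanz, A., Mordant, G., Samperio, Á. and Sen, B. (2025). Estimation of algebraic sets: extending PCA beyond linearity. Preprint.
- Hyvärinen, A. (2007). Some extensions of score matching. *Comput. Statist. Data Anal.* 51.
- Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.
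- Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- Kukush, A., Markovsky, I. and Van Huffel, S. (2004). Consistent estimation in an implicit quadratic measurement error model. *Comput. Statist. Data Anal.* 47.
- Le Cam, L. and Yang, G. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.
- Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Tsuchida, R. and Ong, C. S. (2023). Deep equilibrium models as estimators for continuous latent variables. *AISTATS*. arXiv:2211.05943.
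- Vidal, R., Ma, Y. and Sastry, S. (2005). Generalized principal component analysis. *IEEE TPAMI* 27.
- Wendel, J. (1962). A problem in geometric probability. *Math. Scand.* 11.
- Wu, S., Dimakis, A. and Sanghavi, S. (2019). Learning distributions generated by one-layer ReLU networks. *NeurIPS*.

## A The joint MAP estimate

*Proof of Proposition 2.* Consider a minimiser of (3). Call the terms with $j=1$ in the first sum the data term, and let $Q$ be the rest of that sum.

Multiply $W^{(1)}$ by $t>0$, and divide all latents and all $B^{(j)}$ with $j\ge2$ by $t$. The data term is unchanged, so stationarity at $t=1$ gives $Q\le\gamma_1\|W^{(1)}\|_F^2$. Rescaling only $W^{(L)}$ and the top latents gives $\gamma_L\|W^{(L)}\|_F^2\le Q$.

Suppose that the fitted $W^{(1)},\dots,W^{(L-1)}$ stay bounded along a subsequence. Then so do $Q$ and $W^{(L)}$. Let $x_*$ be the noiseless output of the fitted network at input zero. By Lipschitz continuity, the fitted means $x_s$ satisfy $\sum_s|x_s-x_*|^2\le CQ=O(1)$. The data term is therefore at least $\lambda_0N(\operatorname{tr}\operatorname{Cov}Y-o(1))$.

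For a competitor, take $N^{1/4}$ times the true $W^{(1)}$, the true $B^{(1)}$, and $N^{-1/4}$ times the true $Z_s^{(1)}$. Set everything else to zero. Its objective is $\lambda_0N(\operatorname{tr}\Sigma+o(1))$. Since $X^{(0)}$ is not constant, $\operatorname{tr}\Sigma<\operatorname{tr}\operatorname{Cov}Y$, which is a contradiction. ∎

## B Activation patterns of random layers

*Proof of Proposition 1.* If $Wu$ has no zero entry, its sign pattern is also that of $\eta(tu)$ for large $t$. We may therefore take $B=0$.

Part (a) needs only general position. Any $l+1$ rows satisfy a linear relation with no zero coefficient, unique up to scale. Call it a circuit. Circuits span $\ker W^\top$. If a circuit has coefficients of both signs, Gordan's theorem gives an input that activates all of its rows, so its support lies in a visited pattern.

The relations among $l+2$ rows form a plane containing $l+2\ge4$ distinct circuit lines. A nonnegative circuit lies on a boundary ray of the intersection of this plane with the nonnegative orthant, and there are at most two such rays. At least two of the circuits thus have both signs, and they span the plane. Every circuit lies in such a plane, which proves (a).

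For (b), it suffices to find $u\perp w_m$ with $w_i\cdot u<0$ and $w_k\cdot u>0$ for at least $l$ other rows. After a small perturbation within $w_m^\perp$, no other entry of $Wu$ vanishes. The points $u\pm\varepsilon w_m$ then give the two patterns.

If $l<d/3$, take $u$ to be the projection of $-w_i$ onto $w_m^\perp$. The other $d-2$ signs are independent and fair, so failure has probability exponentially small in $d$.

If $l\ge d/3$, project $-w_i$ and $l$ other rows onto $w_m^\perp$. Wendel's theorem states that $n$ independent standard Gaussian vectors in $\mathbb R^k$ lie in a half-space with probability $2^{1-n}\sum_{r<k}\binom{n-1}{r}$. With $n=l+1$ and $k=l-1$, the failure probability is $(l+1)2^{-l}$.

A union bound over $(i,m)$ finishes the proof. ∎

## C Proof of Theorem 1

### C.1 The moment equations

Let $\mathcal A_r$ be the span of the differential operators $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le r$.

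**Lemma 1.** *Fix $0\le j<L$, $r\ge0$, and patterns $c_1,\dots,c_j$ for layers $1,\dots,j$ with $|c_k|\ge d_k$. For each $\theta\in\mathbb W$ there is a smooth function $G\ge0$ on $\mathbb R^{d_j}$, with all derivatives of polynomial growth, such that every $\mathcal D\in\mathcal A_r$ has a polynomial $\psi$ satisfying*
$$
\mathbb E_\theta[\psi(Y)\mid X^{(j)}=x]=\mathcal DG(x)\quad\text{for all }x.
$$
*The polynomial has bounded degree, and its coefficients are linear in $\mathcal D$ and smooth in $\theta$. If the chosen cells are nonempty, then $G>0$ everywhere.*

*Proof.* Let $g$ be $C^r$, with derivatives up to order $r$ of polynomial growth, and put $G(x)=\mathbb E\,g(x+\xi^{(j)})$. Gaussian integration by parts gives
$$
x^\alpha\partial^\beta G(x)=\mathbb E\Big[\big((z-\Sigma_j\nabla)^\alpha\partial^\beta g\big)(x+\xi^{(j)})\Big].
$$
The operator on the right belongs to $\mathcal A_r$. It therefore suffices to find $g\ge0$ such that each $\mathcal Dg(z)$, with $\mathcal D\in\mathcal A_r$, is the conditional mean of a polynomial given $Z^{(j)}=z$. If $g$ is not identically zero, then $G>0$.

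For $j=0$, take $g=1$.

For $j\ge1$, write $c=c_j$. Let $G_-$ be the function obtained by induction at level $j-1$, with order $r'=r+(r+1)d$. Define
$$
g(z)=(\chi_c^{\,r+1}G_-)(x(z)).
$$
By (2), $g$ equals $\prod_i|\eta_i(z)|^{r+1}\,G_-(D_c\eta(z))$ on $O_c$ and is zero elsewhere. Thus $g$ is $C^r$, and its derivatives up to order $r$ vanish outside $O_c$.

For $\mathcal D=z^\alpha\partial^\beta\in\mathcal A_r$, let $\mathcal D'=v_c(x)^\alpha(W^\top D_c\nabla_x)^\beta$. We claim that
$$
\mathcal Dg(z)=\big(\mathcal D'(\chi_c^{\,r+1}G_-)\big)(x(z))\quad\text{for all }z.
$$
On $O_c$ this is the chain rule together with $v_c(x(z))=z$. Elsewhere both sides vanish, because every term on the right retains a factor $\chi_c$.

The operator $\mathcal D'\circ\chi_c^{\,r+1}$ belongs to $\mathcal A_{r'}$, so induction supplies the polynomial. All coefficients used in the construction are smooth on $\mathbb W$. ∎

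We now define the equations for layer $j$. Take $G$ from Lemma 1 at level $j-1$, with $r=3d+2$. For $|c|\ge l$, consider
$$
\varphi(x)=\chi_c(x)^3\,\ell(x)\,q(x)\,G(x),\tag{4}
$$
where $\ell$ is a coordinate of $x-D_c\eta(v_c(x))$ and $q\in\{1,x_1,\dots,x_d\}$. Linear combinations give every affine $\ell$ that vanishes on $F_c$ and every affine $q$.

By (2), $\varphi(x(z))=0$ for all $z$. Lemma 1 gives a polynomial of $Y$ whose conditional mean given $X^{(j-1)}$ is $\varphi$. Stack these polynomials, over all layers and all choices of patterns, into a finite vector $\Psi_\theta$. Then
$$
\mathbb E_\theta[\Psi_\theta(Y)\mid Z^{(L)}=z]=0\quad\text{for all }z\text{ and all }\theta\in\mathbb W.\tag{5}
$$
Since $r'+1=(r+1)(d+1)$, the degree of $\Psi_\theta$ is less than $3\prod_{j<L}(d_j+1)$.

### C.2 The Jacobian

**Lemma 2.** *If $H$ has all moments and $(\theta,H)$ satisfies Assumption 1, then $J=\mathbb E_{\theta,H}[\partial_\theta\Psi_\theta(Y)]$ is injective.*

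*Proof.* Suppose that $J\dot\theta=0$, and put $\theta_t=\theta+t\dot\theta$. By (5) and continuity of the moments of $Y$,
$$
\mathbb E_{\theta_t,H}\Psi_\theta(Y)=-tJ\dot\theta+o(t)=o(t).\tag{6}
$$
Couple the models by using the same top latent and the same standard Gaussians. Every variable then moves by $O(t)$ in every $L^p$ with $p<\infty$.

We prove by induction on $j$ that $\dot\Sigma=0$, that $\dot\theta$ vanishes in layers $1,\dots,j-1$, and that
$$
(\dot W^{(j)},\dot B^{(j)})=W^{(j)}(M_j,\mu_j)\tag{7}
$$
for some matrix $M_j$ and vector $\mu_j$.

*The first variation.* Fix $j$, and write $Z=Z^{(j)}$ and $X=X^{(j-1)}$. If $j>1$, put $(M,\mu)=(M_{j-1},\mu_{j-1})$. By the induction hypothesis, the observation under $\theta_t$ is obtained by feeding $(I+tM)Z_t^{(j-1)}+t\mu$ into the unperturbed lower layers. Given $X_t$, this input is Gaussian, with mean $(I+tM)X_t+t\mu$ and covariance $\Sigma_{j-1}+tS+O(t^2)$, where $S=M+M^\top$. For $j=1$, the same description holds with $M=0$, $\mu=0$ and $S=\dot\Sigma$.

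Let $\psi$ be the polynomial attached to (4). The Gaussian average of a function of polynomial growth is smooth in the mean and covariance, and it satisfies the heat equation. Since $\varphi(X)=0$, Taylor expansion gives
$$
\mathbb E_{\theta_t,H}\psi=\mathbb E\Big[\nabla\varphi(X)\cdot\big(X_t-X+tMX+t\mu\big)+\tfrac t2\operatorname{tr}\big(S\nabla^2\varphi(X)\big)\Big]+O(t^2).
$$
Because of the factor $\chi_c^3$, the integrand vanishes unless $Z\in O_c$. The probability that $Z\in O_c$ and the perturbed pattern differs from $c$ tends to zero. On $\{Z\in O_c\}$ we therefore have
$$
X_t-X=D_cW(Z_t-Z)+tD_c(\dot WZ+\dot B)+o(t)\quad\text{in }L^2.
$$
The first term is tangent to $F_c$, where $\varphi$ vanishes, so it is orthogonal to $\nabla\varphi(X)$. By (6),
$$
\mathbb E\Big[\mathbf 1_{O_c}(Z)\Big(\nabla\varphi(X)\cdot V+\tfrac12\operatorname{tr}\big(S\nabla^2\varphi(X)\big)\Big)\Big]=0,\qquad V=MX+\mu+D_c(\dot WZ+\dot B).\tag{8}
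$$

Choose $c$ and the patterns defining $G$ to be visited. Then $a=\chi_c^3G$ is positive on $x(O_c)$. Let $\nu$ be any normal vector of $F_c$, and let $\ell$ be the affine function with gradient $\nu$ that vanishes on $F_c$.

*The covariance term vanishes.* Take $q=\ell$. On $F_c$ we have $\nabla\varphi=0$ and $\nabla^2\varphi=2a\,\nu\nu^\top$, so (8) gives $\nu^\top S\nu=0$. By Assumption 1(b), any two coordinate vectors $e_i,e_m$ are normal to a common visited flat. Hence $S=0$. For $j=1$, this says that $\dot\Sigma=0$.

*The flats do not move.* On the cell we have $Z=v_c(X)$, so $\nu\cdot V$ is an affine function of $X$. Taking $q$ to be this function, (8) becomes $\mathbb E[\mathbf 1_{O_c}(Z)\,a(X)(\nu\cdot V)^2]=0$. Thus $\nu\cdot V$ vanishes on a ball of inputs. Since it is affine,
$$
\nu\cdot\big(MD_c\eta(z)+\mu+D_c(\dot Wz+\dot B)\big)=0\quad\text{for all }z\in\mathbb R^l.\tag{9}
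$$

Apply (9) with $\nu=e_i$ to the patterns $c$ and $c\cup\{m\}$ from Assumption 1(b), and subtract. This gives $M_{im}\eta_m(z)=0$ for all $z$, so $M$ is diagonal. Since $S=0$, we get $M=0$. Equation (9) then gives $\mu=0$. For $j>1$, this shows that $\dot\theta$ vanishes in layer $j-1$.

Finally, let $\nu\in\ker W^\top$ be supported in a visited pattern $c$. It is normal to $F_c$, and (9) gives $\nu^\top(\dot W,\dot B)=0$. Assumption 1(a) now yields (7), which completes the induction.

At $j=L$, the first $d_L$ rows of (7) read $0=(M_L,\mu_L)$. Hence $\dot\theta=0$. ∎

### C.3 Identifiability

**Lemma 3.** *Let $X$ and $\tilde X$ be integrable random vectors, each supported in an invertible affine image of the nonnegative orthant. Add independent centred Gaussian noises with covariances $\Gamma$ and $\tilde\Gamma$. If the two sums have the same law, then $\Gamma=\tilde\Gamma$, and $X$ and $\tilde X$ have the same law.*

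*Proof.* There is an open convex cone of vectors $u$ for which $u\cdot X$ is bounded above. For these vectors, that bound and Jensen's inequality give $\log\mathbb Ee^{tu\cdot X}=O(t)$ as $t\to\infty$. Comparing moment generating functions,
$$
t^{-2}\log\mathbb Ee^{tu\cdot\tilde X}\longrightarrow\tfrac12u^\top(\Gamma-\tilde\Gamma)u.
$$
The left side is convex in $u$, so the limit is convex on an open set. Thus $\Gamma\succeq\tilde\Gamma$, and equality follows by symmetry. Dividing characteristic functions finishes the proof. ∎

**The exceptional set.** A layer has finitely many hyperplanes that are affine hulls of unions of its flats. Call the layer *exceptional* if two of these hyperplanes have orthogonal normals $u,u'$ whose supports overlap.

Multiplying $(W,B)$ on the left by a positive diagonal matrix $\Lambda$ sends each flat $F_c$ to $\Lambda F_c$. It changes the inner product of the normals to $\sum_iu_iu_i'\Lambda_{ii}^{-2}$. When the supports overlap, this is nonzero for almost every $\Lambda$. By Fubini's theorem, the exceptional layers form a null set.

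This set is invariant under affine changes of the input, so it is also null among normalised top layers. Let $\mathbb W_0$ be the set of parameters with an exceptional layer.

**Lemma 4.** *Let $(\theta,H)$ and $(\theta',H')$ satisfy Assumption 1, with $\theta\notin\mathbb W_0$ and with $H,H'$ of finite first moment. If they give the same law of $Y$, then $\theta=\theta'$.*

*Proof.* We work upwards through the layers. At the start of step $j$, we know that $Z^{(j-1)}$ has the law of $AZ'^{(j-1)}+\alpha$ for some invertible $A$. For $j=1$ we have $(A,\alpha)=(I,0)$. For $j>1$, the previous step also gives
$$
W'^{(j-1)}=W^{(j-1)}A,\qquad B'^{(j-1)}=B^{(j-1)}+W^{(j-1)}\alpha.\tag{10}
$$
Write $X=X^{(j-1)}$. By Lemma 3, $X$ has the law of $AX'+\alpha$, and $\Sigma_{j-1}=A\Sigma'_{j-1}A^\top$. For $j=1$ this gives $\Sigma=\Sigma'$. For $j>1$ it shows that $A$ is orthogonal.

*The coordinates agree.* Let $j>1$. An affine function that vanishes on both $F'_c$ and $F'_{c\cup\{m\}}$ has zero coefficient on $x'_m$. By Assumption 1(b), the visited flats $F'_c$ with $i\notin c$ therefore span the hyperplane $\{x'_i=0\}$.

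The image of each such flat under $x'\mapsto Ax'+\alpha$ carries an $l$-dimensional absolutely continuous part of the law of $X$. Since $X$ lies on finitely many flats of dimension at most $l$, that image is one of them. So the image of $\{x'_i=0\}$ is the affine hull of some unprimed flats, and its normal is the $i$th column of $A$.

The layer is not exceptional, so the columns of $A$ have disjoint supports. Hence $A$ is a signed permutation matrix. A coordinate is constant on a flat only if it is zero there, so $\alpha=0$. All coordinates of $X$ and $X'$ are nonnegative, and none is almost surely zero, so the signs are positive. By (10) and the ordering of the first rows, $A=I$. Thus layer $j-1$ is the same in the two models.

*The next layer agrees up to an affine map.* Now $X$ and $X'$ have the same law. Let $c$ be visited in the unprimed model. Outputs with support exactly $c$ lie on $F_c$ in one model and on $F'_c$ in the other. So $F_c\subseteq F'_c$, and the two flats are equal by dimension.

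Every $\nu\in\ker W^\top$ supported in $c$ therefore satisfies $\nu^\top(W',B'-B)=0$. By Assumption 1(a), $W'=WA$ and $B'=B+W\alpha$ for a new pair $(A,\alpha)$. The matrix $A$ is invertible because $W'$ has full rank. If $j=L$, the normalisation gives $(A,\alpha)=(I,0)$ and we are done.

If $j<L$, then $x(Z^{(j)})$ and $x(AZ'^{(j)}+\alpha)$ have the same law. By (2), the laws of $Z^{(j)}$ and $AZ'^{(j)}+\alpha$ agree on a visited cell. Both are Gaussian convolutions and so have real analytic densities. They agree everywhere, and the induction continues. ∎

### C.4 The estimator

*The pilot.* Let $\mathcal M$ be the set of pairs $(\theta,H)$ that satisfy Assumption 1 and have $\int|z|\,dH<\infty$. We use the weak topology for $H$.

This set is a countable union of compact sets. To see this, fix the patterns used in Assumption 1, a closed rational ball for each, and an integer $n$. The parameters for which these balls lie in their cells and these patterns satisfy (a) and (b) form an open set. The distributions that have first moment at most $n$, and that dominate $n^{-1}$ times Lebesgue measure on the top-layer balls, form a compact set. There are countably many such choices.

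Write $\mathcal M=\bigcup_k\mathcal M_k$ with $\mathcal M_k$ compact and increasing. The law of $Y$ is weakly continuous in $(\theta,H)$ and has a continuous distribution function. It is therefore continuous for the uniform distance between distribution functions.

Take the least $k$ for which some model in $\mathcal M_k$ is within $N^{-1/3}$ of the empirical distribution function. Let $\tilde\theta$ be the parameter of such a model, and define it arbitrarily if there is none.

Along a local perturbation, the law of one observation is within $O(N^{-1/2})$ of its law under $(\theta,H)$ in total variation. This follows by comparing the Gaussian conditional laws layer by layer. The empirical distribution function is thus within $O_P(N^{-1/2})$ of the one under $(\theta,H)$.

Let $k_*$ be the first index at which the law under $(\theta,H)$ is attained. By compactness, $k=k_*$ with probability tending to one. Compactness of $\mathcal M_{k_*}$ and Lemma 4 then give $\tilde\theta\to\theta$ in probability.

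*Refinement.* Let $\bar\Psi(\vartheta)=N^{-1}\sum_s\Psi_\vartheta(Y_s)$, and let $\bar J(\vartheta)$ be its derivative. Starting from $\tilde\theta$, apply
$$
\vartheta\mapsto\vartheta-\bar J(\vartheta)^+\bar\Psi(\vartheta)
$$
$\lceil\log_2N\rceil+1$ times, stopping if an iterate leaves $\mathbb W$. Call the result $\hat\theta$.

By Lemma 2 and convergence of the empirical moments, there is a fixed neighbourhood of $\theta$ on which, with probability tending to one, $\bar J$ has full column rank and both $\bar J^+$ and the second derivatives of $\bar\Psi$ are bounded by a constant. In this neighbourhood, Taylor's theorem shows that one step sends $\vartheta$ to
$$
\theta_N-\bar J(\vartheta)^+\bar\Psi(\theta_N)+O(|\vartheta-\theta_N|^2).
$$

By (5), $\Psi_{\theta_N}(Y)$ has mean exactly zero under $(\theta_N,H_N)$. Its covariance converges to $\Omega=\operatorname{Cov}_{\theta,H}\Psi_\theta(Y)$, and its fourth moments are bounded. Hence $\sqrt N\,\bar\Psi(\theta_N)\Rightarrow\mathcal N(0,\Omega)$.

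Since the pilot is consistent, with probability tending to one each step at least halves the error, up to an additive $C|\bar\Psi(\theta_N)|$. Before the last step, the error is therefore $O_P(N^{-1/2})$. The last step gives
$$
\sqrt N(\hat\theta-\theta_N)=-J^+\sqrt N\,\bar\Psi(\theta_N)+o_P(1)\ \Rightarrow\ \mathcal N\big(0,J^+\Omega J^{+\top}\big).
$$
This proves Theorem 1. ∎

## D Proof of Theorem 2

Put $Z=Z^{(L)}$, $U=Z^{(L-1)}$ and $\Gamma=\Sigma_{L-1}$, so that $U=R(WZ+B)+\xi$. The observation is obtained from $U$ by a fixed Markov kernel. It suffices to prove the total variation bound for $U$.

**Conditional means are entire.** The vector $R(WZ+B)$ lies in some bounded set with positive probability. The density of $U$ is therefore at least a constant times $\exp(-\frac12y^\top\Gamma^{-1}y-C|y|)$. If $\psi(U)$ is square integrable, the Cauchy–Schwarz inequality gives
$$
\int|\psi(y)|\exp\big(-\tfrac12y^\top\Gamma^{-1}y+t|y|\big)\,dy<\infty\quad\text{for every }t.
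$$
Hence $f(x)=\mathbb E\,\psi(x+\xi)$ extends to an entire function on $\mathbb C^d$. By uniqueness of the Laplace transform, $f\equiv0$ implies $\psi=0$.

**There are no moment equations.** Suppose that $\mathbb E[\psi(U)\mid Z]=0$. The real analytic function $z\mapsto f(R(Wz+B))$ vanishes on a ball, and so it vanishes on all of $\mathbb R^l$.

Choose $u$ with $w_i\cdot u<0$ for all $i$. If $R$ is two-sided, require only $w_i\cdot u\ne0$. Put $\beta_i=a_\pm|w_i\cdot u|^\kappa$, where the sign is that of $w_i\cdot u$. For almost every pair $(W,u)$, the $\beta_i$ are linearly independent over $\mathbb Q$. The allowed vectors $u$ form a nonempty open set. By Fubini's theorem, for almost every $W$ covered by the statement we can choose $u$ with this independence.

As $s\to\infty$, we have $R(sWu+B)=x_\infty+\epsilon(s)$, where $x_\infty$ is a finite point and
$$
|\epsilon_i(s)|=\exp\big(-(\beta_i+o(1))s^\kappa\big).
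$$
Suppose that $f\not\equiv0$, and expand $f(x_\infty+\epsilon)=\sum_\alpha f_\alpha\epsilon^\alpha$. Among the multi-indices with $f_\alpha\ne0$, exactly one minimises $\alpha\cdot\beta$. Its term dominates each of the finitely many other terms of degree at most $n$. The remainder is $O(|\epsilon(s)|^{n+1})$, which is also negligible when $n$ is large enough.

Thus $f(x_\infty+\epsilon(s))\ne0$ for large $s$, a contradiction. We conclude that $\psi=0$.

**The nuisance scores are dense.** A mean-zero $\psi(U)\in L^2$ that is orthogonal to $\mathbb E[g(Z)\mid U]$ for all bounded mean-zero $g$ satisfies $\mathbb E[\psi(U)\mid Z]=0$, and so it is zero. These conditional expectations are therefore dense among the mean-zero square-integrable functions of $U$.

**Indistinguishable perturbations.** Consider the path $(\theta+t\dot\theta,(1+tg)H)$. Since $R'$ is bounded and $H$ has a finite second moment, the joint law of $(Z,U)$ is differentiable in quadratic mean at $t=0$. Its score is $T+g(Z)$, where
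$$
T=\xi^\top\Gamma^{-1}\big(R'(WZ+B)\odot(\dot WZ+\dot B)\big).
$$
Differentiability in quadratic mean passes to marginals, and the marginal score is the conditional expectation of the joint score (Le Cam and Yang, 1988).

By the previous step, we can choose $g$ so that $\mathbb E[T+g(Z)\mid U]$ has $L^2$ norm at most $\varepsilon$. The densities $p_t$ of $U$ then satisfy
$$
\|\sqrt{p_t}-\sqrt{p_0}\|_2\le|t|\,(\varepsilon/2+o(1)).
$$
The total variation distance between the $N$-fold products is at most $\sqrt N$ times this quantity. Taking $t=N^{-1/2}$ proves the first claim.

For the second claim, choose $|\dot\theta|=3K$. The events $\{\sqrt N|\hat\theta-\theta|\le K\}$ and $\{\sqrt N|\hat\theta-\theta_N|\le K\}$ are disjoint. The error probabilities under the constant and the perturbed sequence therefore eventually sum to at least $1-\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

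## E Proof of Theorem 3

Fix a layer, and let $\mathcal V\subset\mathbb C^d$ be the union of the complexified flats $F_c$ with $|c|\ge2l$. It contains every output $x(z)$.

An inconsistent real linear system is also inconsistent over $\mathbb C$. So at any $z\in\mathbb C^l$, at most $l$ of the values $\eta_i(z)$ vanish. Every point of $\mathcal V$ thus has at least $l$ nonzero coordinates, and the monomials $x^c=\prod_{i\in c}x_i$ with $|c|=l$ have no common zero on $\mathcal V$.

By Hilbert's Nullstellensatz, there are polynomials $a_c$ with $\sum_{|c|=l}a_c(x)x^c=1$ on $\mathcal V$. Taking real parts of their coefficients preserves this identity at real points. Define
$$
\pi(x)=\sum_{|c|=l}a_c(x)\,x^c\,v_c(x).
$$
Whenever $x(z)^c\ne0$ we have $v_c(x(z))=z$. Hence $\pi(x(z))=z$ for all $z$.

A polynomial of $Z^{(j)}$ is therefore a polynomial $q$ of $X^{(j-1)}$. In turn, $q(X^{(j-1)})$ is the conditional mean of the polynomial $\exp(-\frac12\nabla^\top\Sigma_{j-1}\nabla)\,q$ evaluated at $Z^{(j-1)}$. Iterating from $j=L$ down to $j=1$ gives $\psi$.

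For the last statement, use the notation of Appendix D. If $\psi(Y)$ were square integrable and unbiased for $Z$, then so would be $\mathbb E[\psi(Y)\mid U]$. We would obtain an entire map $f$ with $f(R(Wz+B))=z$ on a ball, and hence for all $z$. Along the ray $z=su$, the left side converges to $f(x_\infty)$ while the right side is unbounded. This is a contradiction. ∎
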